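\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Nondominated Priors Revised at Prespecified Times:\\
Piecewise Constant Controls Have Sharp Order $1/2$\\ for Markovian Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion whose drift and volatility depend on an uncertain parameter. We compare the worst case when the parameter may change at any instant with the worst case when it may change only at prespecified times, at most $h$ apart. The coefficients and costs are Lipschitz in the state and $1/2$-H\"older in time, uniformly in the parameter. They may be unbounded in the state, and the diffusion may be degenerate. We prove that the two values differ by $O(\sqrt h)$. This is the problem of approximation by piecewise constant policies, for which Krylov obtained the order $1/6$, and Jakobsen, Picarelli and Reisinger the order $1/4$. For path-dependent data that are Lipschitz in the uniform norm, the difference is $O(\sqrt{h\log(1/h)})$. Neither bound can be improved in its class. Both follow from a Wasserstein estimate between the two sets of priors. We apply the estimate to the robust Merton problem with logarithmic utility, Ornstein--Uhlenbeck drift and GARCH variance.
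\end{abstract}

\noindent{\em Mathematics Subject Classification}: 93E20; 91G10; 65C30\\
\noindent{\em Keywords}: Knightian uncertainty; Piecewise constant policies; Rate of convergence; Merton problem

\section{Introduction}

An investor who distrusts her model replaces it by a set of priors and evaluates each strategy under the least favourable one. If volatility is uncertain, the priors are in general nondominated (see e.g.\ \cite{DK,NN}). U\u{g}urlu \cite{U} studies such an investor when the drift of the stock is an Ornstein--Uhlenbeck process and its variance is a GARCH diffusion, so that both are unbounded. The uncertain parameters in \cite{U} are constant between prespecified times $0=t_0<\dots<t_N=T$. The worst case, however, is computed from a Hamilton--Jacobi--Bellman equation, in which they may change at every instant. These are different problems, since the state does not wait for a time $t_i$ to cross a switching boundary. We ask how far apart they are when $t_{i+1}-t_i\le h$.

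In the language of stochastic control, this is the error of piecewise constant policies. For degenerate controlled diffusions with bounded data, Lipschitz in space and $1/2$-H\"older in time, Krylov \cite{K99} bounded it by $Ch^{1/6}$. His estimate became a basic step in the error analysis of numerical schemes for Bellman equations (see e.g.\ \cite{K00,PR}). Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $Ch^{1/4}$, which is the best general bound known to us. Their exponent comes from balancing a regularization error $\varepsilon$ against a consistency error $h\varepsilon^{-3}$, and it is optimal for that argument. Among related works, \cite{BJKL} extends the method to convex monotone semigroups, and \cite{BNP,JM} are recent error analyses that involve piecewise constant policies or Krylov's regularization. The order $1/2$ is obtained in \cite{RSZ} for linear-convex problems, where the optimal control is regular in time. For path-dependent problems, \cite{Do,T} obtain the order $1/8$ for discrete-time schemes, which may also have non-Gaussian increments.

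We prove that the exact order is $1/2$ under the same Lipschitz and H\"older conditions, and we allow linear growth in the state. We need no ellipticity, convexity or continuity in the parameter, and the times $t_i$ need not be equally spaced. For path-dependent data that are Lipschitz in the uniform norm, the exact rate is $\sqrt{h\log(1/h)}$. Here ``exact'' refers to the whole class: we give examples with two parameter values in which these rates are attained. The upper bounds come from an approximation of every prior, whether or not it is a worst case.

The proof does not use the Bellman equation. First, at each $t_i$ we reuse a past value of the parameter, chosen so that the accumulated drift and covariance stay within $O(h)$ of their targets. This step is an online version of the Carath\'eodory rounding used in vector balancing \cite{BG}, and it is related to sum-up rounding in deterministic control \cite{SBD}. Second, we change the driving noise so that the original martingale is the Kalman filter \cite{KB} of a small perturbation of the new one. The filtering error then has covariance $O(h)$. The idea of a noise that is Brownian in its own filtration while it tracks a hidden variable is familiar from \cite{Ky,RP}.

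Section 2 sets up the model and proves the approximation theorem for the priors. Section 3 derives the rates for the robust value and shows that they are sharp. Section 4 treats the investment problem of \cite{U}, and Section 5 concludes.

\section{Model Dynamics and Approximation of the Priors}

\subsection{Framework}

Fix $T>0$ and integers $d,m\ge1$. Let $\Omega=[0,1]\times C_0([0,T];\R^m)$, with coordinates $(U,W)$, and let $\PP$ be the product of Lebesgue measure and Wiener measure. The $\sigma$-algebra $\F_t$ is generated by $U$, by $(W_u)_{u\le t}$ and by the null sets. We write $\E$ and $\|\cdot\|_p$ for the expectation and the $L^p$ norm under $\PP$, and $|\cdot|$ for the Euclidean norm of vectors and matrices. For a path $x\in C([0,T];\R^d)$, we put $\|x\|_\infty=\sup_t|x_t|$ and $x^t=x_{\cdot\wedge t}$.

The revision times $0=t_0<\dots<t_N=T$ are deterministic and satisfy $t_{i+1}-t_i\le h\le T$. We set
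\[
\varrho(\delta)=\sqrt{\delta\log(eT/\delta)}\quad(0<\delta\le T),\qquad \varrho(0)=0 .
\]
The function $\varrho^2$ is increasing and concave, and $\varrho(\delta)\ge\sqrt\delta$. In particular,
\begin{equation}\label{eq:rho}
\varrho(\delta)^2\le\varrho(h)^2(1+\delta/h),\qquad 0\le\delta\le T.
\end{equation}
The Burkholder--Davis--Gundy (BDG) inequality and the other standard facts of stochastic calculus that we use can be found in \cite{RY}.

\subsection{Model Dynamics}

The parameter takes values in a nonempty measurable space $\Gamma$. Let $b$ and $\sigma$ be measurable functions on $[0,T]\times C([0,T];\R^d)\times\Gamma$, with values in $\R^d$ and $\R^{d\times m}$. We identify the initial state $x_0\in\R^d$ with a constant path.

\begin{assumption}\label{ass}
There is a constant $K$ such that, for all $t,u,x,y$ and all $a\in\Gamma$,
\begin{align*}
|b(t,x,a)-b(u,y,a)|+|\sigma(t,x,a)-\sigma(u,y,a)|&\le K\big(\|x^t-y^u\|_\infty+|t-u|^{1/2}\big),\\
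|b(0,x_0,a)|+|\sigma(0,x_0,a)|&\le K .
\end{align*}
\end{assumption}

We call the coefficients \emph{Markovian} if, at time $t$, they depend on $x$ only through $x_t$. Comparing constant paths shows that $\|x^t-y^u\|_\infty$ can then be replaced by $|x_t-y_u|$.

In this section $C$ denotes a constant that may change from line to line. It depends only on $K,T,d,m$ and the exponent $p$ under consideration.

\subsection{Model Uncertainty}

Let $\A$ be the set of progressively measurable processes $\gamma$ with values in $\Gamma$. Let $\A_h$ consist of those that are constant on each $[t_i,t_{i+1})$. For $\gamma\in\A$, let $X^\gamma$ be the unique solution of
\begin{equation}\label{eq:sde}
dX_t=b(t,X,\gamma_t)\,dt+\sigma(t,X,\gamma_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}

\begin{remark}
The variable $U$ allows the parameter to be randomized. By conditioning on $U$, the infimum of an expected cost over $\A$ or over $\A_h$ is unchanged if randomization is forbidden. The values below are therefore the usual ones for controls adapted to $W$.
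\end{remark}

We shall need two a priori estimates. For a continuous process $Z$, put
\[
H(Z)=\sup_{0\le u<t\le T}\frac{|Z_t-Z_u|}{\varrho(t-u)} .
\]

\begin{lemma}\label{lem:apriori}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass}, $\big\|\,\|X^\gamma-x_0\|_\infty\big\|_p\le C$ for all $\gamma\in\A$.
\item[(ii)] Let $dZ_t=\beta_t\,dt+A_t\,dW_t$, where $|\beta_t|+|A_t|\le R$ for all $t$ and the random variable $R$ has all moments. Then $\|H(Z)\|_p$ is bounded in terms of $p,d,T$ and the moments of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from linear growth, the BDG inequality and Gronwall's lemma.

In (ii), the drift contributes at most $R\sqrt T$. For a Brownian motion $B$, the variable $H(B)$ is finite by L\'evy's modulus of continuity, and so it has all moments by Fernique's theorem. Write a coordinate $M$ of the martingale part of $Z$ as $M_t=B_{\langle M\rangle_t}$, enlarging the space if necessary, and put $B^{(n)}_t=B_{n^2t}/n$. On $\{R\le n\}$ the clock $\langle M\rangle/n^2$ is $1$-Lipschitz, so $H(M)\le nH(B^{(n)})$. By the Cauchy--Schwarz inequality,
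\[
\|H(M)\|_p\le\|H(B)\|_{2p}\sum_{n\ge1}n\,\PP(R\ge n-1)^{1/(2p)} .
\]
The series is bounded in terms of the moments of $R$.
\end{proof}

\subsection{Alternative Models}

Let $\Q$ and $\Q_h\subset\Q$ be the sets of laws of $X^\gamma$ for $\gamma\in\A$ and $\gamma\in\A_h$, respectively. When $\sigma\sigma^\top$ depends on the parameter, these sets need not have a dominating measure. Our main theorem bounds the Wasserstein distance from any prior in $\Q$ to the set $\Q_h$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $p\ge2$. For every $\gamma\in\A$ there are $\bar\gamma\in\A_h$ and a process $X'$ on $\Omega$, with the same law as $X^\gamma$, such that
\begin{equation}\label{eq:mainsup}
\big\|\,\|X^{\bar\gamma}-X'\|_\infty\big\|_p\le C\sqrt{h\log(eT/h)} .
\end{equation}
If the coefficients are Markovian, then in addition
\begin{equation}\label{eq:mainfix}
\sup_{0\le t\le T}\|X^{\bar\gamma}_t-X'_t\|_p\le C\sqrt h .
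\end{equation}
The constant $C$ depends only on $K,T,d,m$ and $p$.
\end{theorem}

\begin{remark}
One cannot take $X'=X^\gamma$. Let $dX_t=\gamma_t\,dW_t$ and $\Gamma=\{-1,1\}$, and let $\gamma$ equal $1$ on the first half of each interval and $-1$ on the second half. Then $\|X^\gamma_T-X^{\bar\gamma}_T\|_2^2=2T$ for every $\bar\gamma\in\A_h$.
\end{remark}

We recall the measurable selection theorem in the form that we use.

\begin{theorem}[{\cite[Theorem III.22]{CV}}]\label{thm:sel}
Let $(\Omega,\mathcal G,\mathbb P)$ be a complete probability space and $E$ a Polish space. If all $\omega$-sections of a set $B\in\mathcal G\otimes\mathcal B(E)$ are nonempty, then $B$ contains the graph of a $\mathcal G$-measurable map from $\Omega$ to $E$.
\end{theorem}

We also use two facts about convex sets in $\R^n$. The average of a bounded measurable function over an interval lies in the convex hull of its range. By Carath\'eodory's theorem, a point in the convex hull of a set is a convex combination of $n+1$ points of that set.

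The first lemma chooses the past values that will be reused.

\begin{lemma}\label{lem:round}
Let $F$ be a progressively measurable $\R^n$-valued process with bounded paths. There are $\F_{t_i}$-measurable random variables $\tau_i\in[0,t_i]$ such that, with $\tau(t)=\tau_i$ on $[t_i,t_{i+1})$,
\[
\sup_{t\le T}\Big|\int_0^t\big(F_u-F_{\tau(u)}\big)\,du\Big|\le2(n+1)h\sup_{u\le T}|F_u| .
\]
\end{lemma}

\begin{proof}
We choose the $\tau_i$ successively so that
\begin{equation}\label{eq:pool}
\Pi_t:=(n+1)hF_0+\int_0^t\big(F_u-F_{\tau(u)}\big)\,du\ \in\ (n+1)h\,\conv\{F_u:u\le t\}
\end{equation}
for all $t$. This implies the claim, and it holds at $t=0$.

Suppose that \eqref{eq:pool} holds up to $t_i$. By Carath\'eodory's theorem,
\[
\Pi_{t_i}=\sum_{k=0}^n\lambda_kF_{s_k},\qquad s_k\in[0,t_i],\quad \lambda_0\ge\dots\ge\lambda_n\ge0,\quad\sum_{k=0}^n\lambda_k=(n+1)h .
\]
Since $F$ is progressively measurable, Theorem \ref{thm:sel} allows us to take the $s_k$ and $\lambda_k$ to be $\F_{t_i}$-measurable. The largest weight satisfies $\lambda_0\ge h$. Put $\tau_i=s_0$. For $t\in[t_i,t_{i+1}]$,
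\[
\Pi_t=\big(\lambda_0-(t-t_i)\big)F_{s_0}+\sum_{k=1}^n\lambda_kF_{s_k}+\int_{t_i}^tF_u\,du .
\]
The first coefficient is nonnegative, and the integral is $t-t_i$ times a point of $\conv\{F_u:u\le t\}$. The weights still add up to $(n+1)h$. Hence \eqref{eq:pool} holds up to $t_{i+1}$.
\end{proof}

The second lemma shows that two stochastic integrals with close accumulated covariances can be coupled closely. Their integrands may be far apart.

\begin{lemma}\label{lem:gauss}
Let $0=u_0<\dots<u_M=T$, $\delta_j=u_{j+1}-u_j$ and $\Delta_jW=W_{u_{j+1}}-W_{u_j}$. For $j<M$, let $A_j$ and $\bar A_j$ be $\F_{u_j}$-measurable $d\times m$ matrices. Put
\[
D_j=\sum_{i<j}\delta_i\big(\bar A_i\bar A_i^\top-A_iA_i^\top\big),\qquad \kappa=h+\max_{j\le M}|D_j| .
\]
There is a measurable map $\Psi:\Omega\to\Omega$ that preserves $\PP$ and has the following properties, where $\Theta'=\Theta\circ\Psi$ for any random element $\Theta$.
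\begin{enumerate}
\item[(a)] If $\Theta$ is $\F_{u_j}$-measurable, then so is $\Theta'$.
\item[(b)] For every $p\ge2$ and every nonempty $\mathcal I\subset\{0,\dots,M\}$,
\[
\bigg\|\max_{j\in\mathcal I}\Big|\sum_{i<j}\bar A_i'\,\Delta_iW-\Big(\sum_{i<j}A_i\,\Delta_iW\Big)'\Big|\bigg\|_p\le C\,\|\kappa\|_p^{1/2}\,(1+\log\#\mathcal I)^{1/2},
\]
where $C$ depends only on $p$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take versions of $A_j$ and $\bar A_j$ that are Borel functions of $(U,W^{u_j})$. Define
\[
\kappa_j=h+\max_{i\le j}|D_i|,\qquad P_j=\kappa_jI+D_j .
\]
Then $hI\le P_j\le2\kappa I$. Both $\kappa_{j+1}$ and $P_{j+1}$ are already functions of $(U,W^{u_j})$, and
\begin{equation}\label{eq:Sigma}
\Sigma_j:=P_j+\delta_j\bar A_j\bar A_j^\top+(\kappa_{j+1}-\kappa_j)I=P_{j+1}+\delta_jA_jA_j^\top .
\end{equation}
The matrix $\Sigma_j$ is invertible and $\Sigma_j\ge\delta_jA_jA_j^\top$. Hence $\delta_jA_j^\top\Sigma_j^{-1}A_j\le I$.

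From $U$ we generate the following independent objects: a uniform variable $U'$, standard normal vectors $\zeta_{-1},\dots,\zeta_{M-1}$ in $\R^d$ and $\tilde\zeta_0,\dots,\tilde\zeta_{M-1}$ in $\R^m$, and $m$-dimensional Brownian bridges $B^j$ from $0$ to $0$ on $[u_j,u_{j+1}]$. We construct a path $W'$ one interval at a time, and then set $\Psi=(U',W')$.

Start with $W'_0=0$ and $e_0=\sqrt h\,\zeta_{-1}$. Suppose that $e_j$ and the path $W'$ on $[0,u_j]$ have been defined. They determine $A_j',\bar A_j',\kappa_{j+1}',P_{j+1}'$ and $\Sigma_j'$. Put
\begin{align*}
\tilde e_j&=e_j+\bar A_j'\,\Delta_jW+(\kappa_{j+1}'-\kappa_j')^{1/2}\zeta_j,\\
w_j&=\delta_j(A_j')^\top(\Sigma_j')^{-1}\tilde e_j+\big(\delta_jI-\delta_j^2(A_j')^\top(\Sigma_j')^{-1}A_j'\big)^{1/2}\tilde\zeta_j,\\
e_{j+1}&=\tilde e_j-A_j'w_j,\\
W'_t&=W'_{u_j}+\frac{t-u_j}{\delta_j}\,w_j+B^j_t,\qquad u_j\le t\le u_{j+1}.
\end{align*}

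Let $\mathcal H_j$ be generated by $U'$ and $(W'_t)_{t\le u_j}$. We claim that the conditional law of $e_j$ given $\mathcal H_j$ is $\mathcal N(0,P_j')$. This holds for $j=0$. Assume it for $j$.

Let $\mathcal G_j$ be generated by $U'$, $\zeta_{-1}$ and $(\Delta_iW,\zeta_i,\tilde\zeta_i,B^i)_{i<j}$. It contains $\mathcal H_j$, the vector $e_j$ is $\mathcal G_j$-measurable, and $(\Delta_jW,\zeta_j,\tilde\zeta_j,B^j)$ is independent of $\mathcal G_j$. Therefore, given $\mathcal H_j$, the pair $(\tilde e_j,w_j)$ is centered Gaussian and independent of $B^j$, with
\[
\operatorname{Cov}(\tilde e_j)=\Sigma_j',\qquad \operatorname{Cov}(w_j)=\delta_jI,\qquad \operatorname{Cov}(\tilde e_j,w_j)=\delta_jA_j' .
\]
By \eqref{eq:Sigma}, still given $\mathcal H_j$,
\[
\operatorname{Cov}(e_{j+1},w_j)=0,\qquad \operatorname{Cov}(e_{j+1})=\Sigma_j'-\delta_jA_j'(A_j')^\top=P_{j+1}' .
\]
Thus $e_{j+1}$ is conditionally independent of $(w_j,B^j)$, which proves the claim for $j+1$.

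The same computation shows that $w_j$ has conditional law $\mathcal N(0,\delta_jI)$. So the increments of $W'$ on $[u_j,u_{j+1}]$ form a Brownian motion independent of $\mathcal H_j$. Hence $\Psi$ preserves $\PP$. By construction, $(U',(W')^{u_j})$ is a function of $(U,W^{u_j})$, and (a) follows.

Summing the recursion, we find that the difference in (b) equals $e_j-L_j$, where
\[
L_j=\sqrt h\,\zeta_{-1}+\sum_{i<j}(\kappa_{i+1}'-\kappa_i')^{1/2}\zeta_i .
\]
The coefficient of $\zeta_i$ is $\mathcal G_i$-measurable. If we view the $\zeta_i$ as increments of a Brownian motion, then $L$ is a stochastic integral with total quadratic variation $\kappa'I$. The BDG inequality gives $\|\max_j|L_j|\|_p\le C\|\kappa\|_p^{1/2}$.

Finally, each $z_j=(P_j')^{-1/2}e_j$ is standard normal, and $|e_j|\le(2\kappa')^{1/2}|z_j|$. A union bound gives $\|\max_{j\in\mathcal I}|z_j|\|_{2p}\le C(1+\log\#\mathcal I)^{1/2}$. The Cauchy--Schwarz inequality now yields (b).
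\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By translation we take $x_0=0$. Deleting revision times only makes $\A_h$ smaller. We delete them one at a time, as long as some two adjacent intervals have total length at most $h$. We may therefore assume that $N\le1+2T/h$.

Write $X=X^\gamma$, $\beta_t=b(t,X,\gamma_t)$, $\sigma_t=\sigma(t,X,\gamma_t)$ and $R=1+\|X\|_\infty$. Then $|\beta_t|+|\sigma_t|\le CR$, and all moments of $R$ are bounded by Lemma \ref{lem:apriori}. Let $\varepsilon=\sqrt h$ in the Markovian case and $\varepsilon=\varrho(h)$ otherwise.

\medskip\noindent\emph{Step 1: choice of the parameter values.}
We apply Lemma \ref{lem:round} to
\[
F_t=\big(t,\ X_t,\ |X_t|^2,\ \beta_t,\ \sigma_t\sigma_t^\top\big)
\]
and obtain $\tau$ with
\begin{equation}\label{eq:disc}
\sup_{t\le T}\Big|\int_0^t\big(F_u-F_{\tau(u)}\big)\,du\Big|\le ChR^2 .
\end{equation}
The first three components of $F$ ensure that the reused values are recent on average. To make this precise, put
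\[
\ell_t=\sqrt{t-\tau(t)}+\begin{cases}|X_t-X_{\tau(t)}|&\text{in the Markovian case},\\ \|X^t-X^{\tau(t)}\|_\infty&\text{otherwise}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:lag}
\Big\|\int_0^T\ell_t^2\,dt\Big\|_p\le C\varepsilon^2 .
\end{equation}
The first component of \eqref{eq:disc} gives $\int_0^T(t-\tau(t))\,dt\le ChR^2$. Together with \eqref{eq:rho}, this yields
\[
\int_0^T\|X^t-X^{\tau(t)}\|_\infty^2\,dt\le H(X)^2\int_0^T\varrho(t-\tau(t))^2\,dt\le CH(X)^2R^2\varrho(h)^2 .
\]
So \eqref{eq:lag} holds in the general case, by Lemma \ref{lem:apriori}.

In the Markovian case, let $q_t=\int_0^t(X_u-X_{\tau(u)})\,du$. This process is adapted, and $\|q\|_\infty\le ChR^2$. The identity $|x-y|^2=|y|^2-|x|^2+2x\cdot(x-y)$ and integration by parts give
\[
\int_0^T|X_t-X_{\tau(t)}|^2\,dt=\int_0^T\big(|X_{\tau(t)}|^2-|X_t|^2\big)\,dt+2X_T\cdot q_T-2\int_0^Tq_t\cdot dX_t .
\]
Each term on the right has $L^p$ norm at most $Ch$, by \eqref{eq:disc} and the BDG inequality. This proves \eqref{eq:lag}.

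\medskip\noindent\emph{Step 2: change of noise.}
By the density of elementary processes, there is a bounded adapted step process $A$ with
\begin{equation}\label{eq:step}
\Big\|\Big(\int_0^T|\sigma_t-A_t|^2\,dt\Big)^{1/2}\Big\|_{2p}\le h .
\end{equation}
We refine its deterministic partition $(u_j)$ so that it contains all the $t_i$. This partition may be very fine, but the constant in Lemma \ref{lem:gauss} does not depend on it.

The process $\bar A_t=\sigma_{\tau(t)}$ is an adapted step process on the same partition. We apply Lemma \ref{lem:gauss} to $A$ and $\bar A$, and keep the prime notation. By \eqref{eq:disc}, \eqref{eq:step} and the Cauchy--Schwarz inequality, $\|\kappa\|_p\le Ch$.

The process $X'=X\circ\Psi$ has the law of $X$. Define
\[
\bar\gamma_t=(\gamma_{\tau(t)})',\qquad Z_t=\int_0^t(\beta_{\tau(u)})'\,du+\int_0^t(\sigma_{\tau(u)})'\,dW_u .
\]
By Lemma \ref{lem:gauss}(a), $\bar\gamma\in\A_h$ and the two integrands are adapted. We have
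\begin{align*}
Z_t-X_t'={}&\Big(\int_0^t(\beta_{\tau(u)}-\beta_u)\,du+\int_0^t(A_u-\sigma_u)\,dW_u\Big)'\\
&+\int_0^t\bar A_u'\,dW_u-\Big(\int_0^tA_u\,dW_u\Big)' .
\end{align*}
The supremum over $t$ of the first line has $L^p$ norm at most $Ch$, by \eqref{eq:disc}, \eqref{eq:step} and the BDG inequality. To the second line we apply Lemma \ref{lem:gauss}(b), first at a single time $t_i$ and then at all $N+1$ of them. This gives
\[
\max_i\|Z_{t_i}-X'_{t_i}\|_p\le C\sqrt h,\qquad \big\|\max_i|Z_{t_i}-X'_{t_i}|\big\|_p\le C\varrho(h).
\]
For $t\in[t_i,t_{i+1}]$, the increments $Z_t-Z_{t_i}$ and $X'_t-X'_{t_i}$ have $L^p$ norm at most $C\sqrt h$. They are also bounded pathwise by $H(Z)\varrho(h)$ and $H(X)'\varrho(h)$. The coefficients of $Z$ are bounded by $CR'$, so Lemma \ref{lem:apriori}(ii) applies to both $Z$ and $X$. Hence
\begin{equation}\label{eq:ZX}
\sup_t\|Z_t-X_t'\|_p\le C\sqrt h,\qquad \big\|\,\|Z-X'\|_\infty\big\|_p\le C\varrho(h).
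\end{equation}

\medskip\noindent\emph{Step 3: return to the state equation.}
Let $\bar X=X^{\bar\gamma}$. The coefficients of $Z$ at time $t$ are $b(\tau'(t),X',\bar\gamma_t)$ and $\sigma(\tau'(t),X',\bar\gamma_t)$. By Assumption \ref{ass}, they differ from those of $\bar X$ by at most $K(\|\bar X^t-Z^t\|_\infty+r_t)$, where
\[
r_t=\ell_t'+\begin{cases}|Z_t-X_t'|&\text{in the Markovian case},\\ \|Z-X'\|_\infty&\text{otherwise}.\end{cases}
\]
By \eqref{eq:lag}, \eqref{eq:ZX} and Minkowski's inequality, $\E(\int_0^Tr_t^2\,dt)^{p/2}\le C\varepsilon^p$.

The process $r$ need not be adapted, but $\bar X-Z$ is an It\^o process for $(\F_t)$. We apply the BDG inequality to $\bar X-Z$ first, and only then insert the pathwise bound on its coefficients. We obtain
\[
\E\|\bar X^t-Z^t\|_\infty^p\le C\int_0^t\E\|\bar X^u-Z^u\|_\infty^p\,du+C\varepsilon^p .
\]
The left side is finite, so Gronwall's lemma gives $\|\,\|\bar X-Z\|_\infty\|_p\le C\varepsilon$. Together with \eqref{eq:ZX}, this proves \eqref{eq:mainsup} and \eqref{eq:mainfix}.
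\end{proof}

\section{The Optimal Rate for the Robust Value}

Let the running cost $f$ be a measurable real function that satisfies the conditions imposed on $b$ in Assumption \ref{ass}. Let $g$ be a function of the path with
\begin{equation}\label{eq:g}
|g(x)-g(y)|\le K\big(1+\|x-x_0\|_\infty+\|y-x_0\|_\infty\big)^K\|x-y\|_\infty .
\end{equation}
Define
\[
J(\gamma)=\E\Big[\int_0^Tf(t,X^\gamma,\gamma_t)\,dt+g(X^\gamma)\Big],\qquad V=\inf_{\gamma\in\A}J(\gamma),\qquad V_h=\inf_{\gamma\in\A_h}J(\gamma).
\]
We call the problem Markovian if $b,\sigma,f$ are Markovian and $g(x)$ depends only on $x_T$.

\begin{theorem}\label{thm:value}
Under Assumption \ref{ass} and the above conditions on $f$ and $g$,
\[
0\le V_h-V\le C\sqrt{h\log(eT/h)} .
\]
If the problem is Markovian, then
\[
0\le V_h-V\le C\sqrt h .
\]
The constant $C$ depends only on $K,T,d$ and $m$.
\end{theorem}

\begin{proof}
Since $\A_h\subset\A$, we have $V\le V_h$. Add $\int_0^tf(u,X,\gamma_u)\,du$ to the state as a further coordinate. Assumption \ref{ass}, condition \eqref{eq:g} and the Markovian property are preserved, with a larger $K$. So we may take $f=0$.

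Given $\gamma\in\A$, take $\bar\gamma$ and $X'$ from Theorem \ref{thm:main} with $p=2$. Then
\[
V_h-J(\gamma)\le\E\big[g(X^{\bar\gamma})-g(X')\big].
\]
By \eqref{eq:g}, the Cauchy--Schwarz inequality and Lemma \ref{lem:apriori}(i), the right side is at most $C\|\,\|X^{\bar\gamma}-X'\|_\infty\|_2$. In the Markovian case it is at most $C\|X^{\bar\gamma}_T-X_T'\|_2$. We apply \eqref{eq:mainsup} or \eqref{eq:mainfix} and let $J(\gamma)$ tend to $V$.
\end{proof}

If $b,\sigma,f$ are bounded and $g$ is Lipschitz, as in \cite{K99,JPR}, then one $K$ serves for all $x_0$. The estimate is then uniform in the initial state.

Both rates are attained under pure volatility uncertainty.

\begin{theorem}\label{thm:sharp}
Let $T=1$, $h=1/N$, $t_i=ih$, $d=2$, $m=1$, $b=0$, $f=0$ and $\sigma(t,x,a)=(1,a)^\top$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For $\Gamma=\{0,1\}$ and $x_0=(1,1)$, there is a Lipschitz function $g$ of $x_T$ such that $V_h-V\ge c\sqrt h$ for all large $N$.
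\item[(ii)] For $\Gamma=\{-1,1\}$ and $x_0=(0,0)$, there is a function $g$, Lipschitz in the uniform norm, such that $V_h-V\ge c\sqrt{h\log(1/h)}$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write a path as $(x,y)$, and we denote the second coordinate of $X^\gamma$ by $Y$.

(i) Let $g(x,y)=y_1^-+\min(|y_1|,x_1^-)$, where $z^-=\max(-z,0)$. Take $\gamma=1$ until $1+W$ hits zero and $\gamma=0$ afterwards. Then $Y_1\ge0$, and $Y_1=0$ whenever $1+W_1<0$. Since $g\ge0$, it follows that $V=0$.

Now let $\gamma\in\A_h$ and $p_0=\PP(W_1<-2)$. Then
\begin{equation}\label{eq:low1}
J(\gamma)\ge\E Y_1^-+\sqrt h\,\big(p_0-\PP(|Y_1|\le\sqrt h)\big).
\end{equation}
We show that $Y$ cannot end near zero without overshooting it. Let $G$ denote convolution with the standard normal law. Put $\chi=\mathbf 1_{[-1,1]}$, $\psi(z)=\sqrt{1+z^2}$ and $\epsilon=p_0/2$.

Since $\psi''(z)=(1+z^2)^{-3/2}$, the function $G\psi-\psi$ is bounded below by a positive multiple of $(1+|z|)^{-3}$. The function $G\chi$ has Gaussian decay. So $G\chi\le\epsilon(G\psi-\psi)$ outside a compact set. The function $G|\cdot|-|\cdot|$ is continuous and strictly positive. Hence there is $L\ge1$ such that
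\[
\Phi=L|\cdot|+\epsilon\psi-\chi\qquad\text{satisfies}\qquad G\Phi\ge\Phi\ \text{ on }\R .
\]
Given $\F_{t_i}$, the increment of $z_i=Y_{t_i}/\sqrt h$ is either zero or standard normal. Thus $\Phi(z_i)$ is a submartingale. For $N\ge2$ we have $\chi(z_0)=0$. Also $|z|\le\psi(z)\le|z|+1$ and $\E|z_N|-z_0=2\E z_N^-$. Therefore
\[
\PP(|Y_1|\le\sqrt h)=\E\chi(z_N)\le\epsilon+2(L+\epsilon)\,\E Y_1^-/\sqrt h .
\]
We insert this in \eqref{eq:low1} and use $0\le\E Y_1^-\le J(\gamma)$. The result is
\[
\big(1+2(L+\epsilon)\big)J(\gamma)\ge\tfrac12p_0\sqrt h,
\]
which proves (i).

(ii) Let
\[
g(x,y)=\sup_{t\le1}\Big|\,|x_t|-\big(y_t-\min_{u\le t}y_u\big)\Big| .
\]
For $\gamma_t=\operatorname{sgn}W_t$, with $\operatorname{sgn}0=1$, Tanaka's formula and Skorokhod's lemma give $g(W,Y)=0$. Hence $V=0$.

Now let $\gamma\in\A_h$ and $\lambda=\frac12\sqrt{\log N}$, with $N$ so large that $\lambda>1$. Put $\hat Y_t=Y_t-\min_{u\le t}Y_u$. Call an index $i<N$ \emph{central} if $|W_{t_i}|\le\sqrt h$. Call it \emph{bad} if it is central and $Y_{t_{i+1}}-Y_{t_i}\le-\lambda\sqrt h$.

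We claim that $g(W,Y)\ge(\lambda-1)\sqrt h$ if some index $i$ is bad. Suppose not. Then $\hat Y_{t_i}<\lambda\sqrt h$. At the first time $t>t_i$ with $Y_t-Y_{t_i}=-\lambda\sqrt h$, we therefore have $\hat Y_t=0$. But $\gamma$ is constant on $[t_i,t_{i+1})$, so $|W_t-W_{t_i}|=\lambda\sqrt h$ and $|W_t|\ge(\lambda-1)\sqrt h$. This is a contradiction.

It remains to show that a bad index exists with probability bounded away from zero. Let $n_k$ be the number of central indices $i<k$. The probability that $i$ is central is of order $(i+1)^{-1/2}$. For $j\ge i$, the conditional probability given $\F_{t_i}$ that $j$ is central is at most $C(j-i+1)^{-1/2}$. So $\E n_N$ is of order $\sqrt N$ and $\E n_N^2\le CN$. By the Paley--Zygmund inequality, there is an absolute constant $c_1>0$ with $\PP(n_N\ge c_1\sqrt N)\ge c_1$.

Given $\F_{t_i}$, a central index $i$ is bad with probability $\vartheta=\PP(W_1\le-\lambda)$, and $\vartheta\ge N^{-1/4}$ for large $N$. The sequence $(1-\vartheta)^{-n_k}\mathbf 1_{\{\text{no }i<k\text{ is bad}\}}$ is thus a martingale with mean one. Hence
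\[
\PP\big(\text{no index is bad},\ n_N\ge c_1\sqrt N\big)\le(1-\vartheta)^{c_1\sqrt N}\longrightarrow0 .
\]
For large $N$, uniformly in $\gamma\in\A_h$, we conclude that $J(\gamma)\ge\frac12c_1(\lambda-1)\sqrt h$.
\end{proof}

\section{The Investment Problem}

\subsection{Financial Scenario}

We return to the market of \cite{U}, and we also allow uncertainty about the volatilities and correlations of the two factors. Let $m=3$. The interest rate is a constant $r$. The stock price $S$, its drift $\mu$ and its variance $\nu$ satisfy
\begin{align*}
dS_t&=S_t\big(\mu_t\,dt+\sqrt{\nu_t}\,dW^1_t\big),\\
d\mu_t&=\theta^\mu_t(\eta^\mu_t-\mu_t)\,dt+\sigma^\mu_t\cdot dW_t,\\
d\nu_t&=\theta^\sigma_t(\eta^\sigma_t-\nu_t)\,dt+\nu_t\,\xi_t\cdot dW_t,
\end{align*}
with $S_0,\nu_0>0$. The parameter $\gamma=(\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma,\sigma^\mu,\xi)$ takes values in a compact set
\[
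\Gamma\subset(0,\infty)\times\R\times(0,\infty)^2\times\R^3\times\R^3 .
\]
The state $X=(\mu,\nu)$ has Markovian coefficients that satisfy Assumption \ref{ass}. Variation of constants shows that $\nu>0$.

A strategy $\pi$ is a progressively measurable functional of the path of $(S,\mu,\nu)$ such that $\int_0^T\pi_t^2\nu_t\,dt<\infty$ almost surely for every $\gamma\in\A$. It is the fraction of wealth held in the stock. The wealth $Y^{\pi,\gamma}$ starts at $y_0>0$ and solves
\[
dY_t=Y_t\big((r+\pi_t(\mu_t-r))\,dt+\pi_t\sqrt{\nu_t}\,dW^1_t\big).
\]

\subsection{Investor's Problem}

For a nonempty set $\mathcal B\subset\A$, the robust value is
\[
v(\mathcal B)=\sup_\pi\inf_{\gamma\in\mathcal B}\E\log Y_T^{\pi,\gamma}.
\]

\begin{theorem}\label{thm:merton}
There is a constant $C$, depending only on $\Gamma,T,r,\mu_0$ and $\nu_0$, such that the following hold.
\begin{enumerate}
\item[(i)] $0\le v(\A_h)-v(\A)\le C\sqrt h$.
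\item[(ii)] Suppose, as in \cite{U}, that $\sigma^\mu$ and $\xi$ are known and that $(\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma)$ ranges over a product of compact intervals. Let $\A_h^{\rm cor}$ consist of the elements of $\A_h$ whose values are corners of this box. Then
\[
v(\A)\le v(\A_h)\le v(\A_h^{\rm cor})\le v(\A)+Ch .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the negative moments of the variance. For $k\ge1$, the drift of $\nu^{-k}$ is
\[
-k\theta^\sigma\eta^\sigma\nu^{-k-1}+\big(k\theta^\sigma+\tfrac12k(k+1)|\xi|^2\big)\nu^{-k}.
\]
It is bounded above, uniformly in $\nu>0$ and over $\Gamma$, because $\theta^\sigma\eta^\sigma$ is bounded away from zero. Localization, Fatou's lemma and Lemma \ref{lem:apriori}(i) give
\begin{equation}\label{eq:neg}
\sup_{\gamma\in\A}\ \sup_{t\le T}\ \E\big[\nu_t^{-k}+|\mu_t|^k\big]<\infty\qquad\text{for every }k\ge1 .
\end{equation}

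Next we use the classical optimality of $\pi^*=(\mu-r)/\nu$. For every $\pi$ and $\gamma$, the ratio $Y^{\pi,\gamma}/Y^{\pi^*,\gamma}$ is the stochastic exponential of $\int(\pi-\pi^*)\sqrt\nu\,dW^1$, so its mean is at most one. By Jensen's inequality, $\pi^*$ is optimal under every prior. Hence
\begin{equation}\label{eq:v}
v(\mathcal B)=\log y_0+rT+\inf_{\gamma\in\mathcal B}\int_0^T\E\,\phi(X_t^\gamma)\,dt,\qquad \phi(\mu,\nu)=\frac{(\mu-r)^2}{2\nu}.
\end{equation}
For $x=(\mu,\nu)$ and $\bar x=(\bar\mu,\bar\nu)$ with $\nu,\bar\nu>0$,
\[
|\phi(x)-\phi(\bar x)|\le C\,|x-\bar x|\,(1+|\mu|+|\bar\mu|)^2(1+\nu^{-1})(1+\bar\nu^{-1}).
\]
So, by \eqref{eq:neg} and H\"older's inequality, whenever $X'$ has the law of $X^\gamma$,
\begin{equation}\label{eq:phi}
\big|\E\,\phi(X_t^{\bar\gamma})-\E\,\phi(X_t^\gamma)\big|\le C\|X_t^{\bar\gamma}-X_t'\|_2 .
\end{equation}
Part (i) follows from \eqref{eq:v}, \eqref{eq:phi} and \eqref{eq:mainfix}.

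In (ii) no change of noise is needed, and the argument follows the deterministic one in \cite{SBD}. The drift of $X$ is $b(x,\gamma)=\Lambda(x)\varphi(\gamma)$, where
\[
\Lambda(x)=\begin{pmatrix}1&-\mu&0&0\\0&0&1&-\nu\end{pmatrix},\qquad \varphi(\gamma)=(\theta^\mu\eta^\mu,\ \theta^\mu,\ \theta^\sigma\eta^\sigma,\ \theta^\sigma)^\top .
\]
The map $\varphi$ is affine in each parameter separately. Its range therefore lies in the convex hull of the finite set $\mathcal V$ of its values at the corners.

Fix $\gamma\in\A$. We repeat the induction of Lemma \ref{lem:round} for $F_t=\varphi(\gamma_t)$, now keeping $\Pi_t$ in $5h\conv\mathcal V$. At $t_i$ we write $\Pi_{t_i}$ as a nonnegative combination of five points of $\mathcal V$ with total weight $5h$, and we use a corner of weight at least $h$ until $t_{i+1}$. This gives $\bar\gamma\in\A_h^{\rm cor}$ such that
\[
q_t=\int_0^t\big(\varphi(\gamma_u)-\varphi(\bar\gamma_u)\big)\,du\qquad\text{satisfies}\qquad\|q\|_\infty\le Ch .
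\]
The diffusion coefficient $\sigma$ of the state does not depend on the parameter. With $X=X^\gamma$ and $\bar X=X^{\bar\gamma}$, we thus have
\[
X_t-\bar X_t=\int_0^t\Lambda(X_u)\,dq_u+\int_0^t\big(b(X_u,\bar\gamma_u)-b(\bar X_u,\bar\gamma_u)\big)\,du+\int_0^t\big(\sigma(X_u)-\sigma(\bar X_u)\big)\,dW_u .
\]
The first integral equals $\Lambda(X_t)q_t-\int_0^t(d\Lambda(X_u))\,q_u$. Since $\Lambda$ is affine, its $L^2$ norm is at most $Ch$. Gronwall's lemma gives $\sup_t\|X_t-\bar X_t\|_2\le Ch$. Now (ii) follows from \eqref{eq:v} and \eqref{eq:phi} with $X'=X$.
\end{proof}

\section{Conclusion}

We have determined how much the worst case can change when uncertain parameters are revised only at prespecified times. For data that are Lipschitz in the state and $1/2$-H\"older in time, the change is at most of order $\sqrt h$ in Markovian problems and $\sqrt{h\log(1/h)}$ in path-dependent ones. Both rates are attained with two volatility values, although particular models may converge faster. In the logarithmic Merton problem with Ornstein--Uhlenbeck drift and GARCH variance, continuous revision gives the value under prespecified revision up to $O(\sqrt h)$. If only the mean-reversion parameters are uncertain and they range over a box, the error is $O(h)$, and the corners of the box suffice to achieve it. We do not claim lower bounds for this particular market.

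\end{document}
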